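\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Minimax Rates of Differentially Private Kernel Regression\\ for Vertically Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning, $q$ workers hold different features of the same $n$ individuals. We determine how accurately they can learn a kernel predictor under the square loss when each worker requires information-theoretic $(\varepsilon,\delta)$-differential privacy against all the others. Fix $q\ge2$, let $\varepsilon\le1$ and $\delta\le1/n$, and suppose that $N=n\varepsilon^{2(q-1)}\ge1$. Consider the Gaussian kernel, or any product over the workers of shift-invariant kernels that vanish at infinity. We prove that the minimax excess risk over all distributions, relative to the unit ball of the kernel space, has exact order
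\[
N^{-q/(3q-1)}.
\]
The number of workers thus changes the exponent of the learning rate. Every shift-invariant kernel admits the rate $N^{-1/3}$, and one explicit kernel admits nothing better. The upper bounds come from a doubly stochastic gradient method with pure privacy, whose random features are arranged along lines. The lower bounds allow any amount of interaction, communication and computation. They follow from a new matrix martingale inequality for multiparty protocols.
\end{abstract}

\section{Introduction}
A hospital, an insurer and a pharmacy may each know something different about the same patients. Such data are called vertically partitioned. A good predictor may depend on interactions among features held by several institutions, and none of them is allowed to disclose its records.

Protocols for this setting exist for support vector machines \cite{yu}, logistic regression \cite{hardy} and boosted trees \cite{cheng}. Gu, Dang, Li and Huang \cite{gu} pointed out that most such methods need a model that is a function of a sum of local scores. To remove this restriction, they introduced FDSKL, a federated version of the doubly stochastic gradient method \cite{dai}. It uses the fact that the phase $\omega^Tx+b$ of a random Fourier feature is a sum over the workers.

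FDSKL masks the summands, but an active worker (one that holds labels) learns the phases. For the model to be a single function, each pair $(\omega,b)$ must be reused across examples. Subtraction then gives $\omega^T(x-x')$, and $d$ linearly independent frequencies determine $x-x'\in\R^d$. This leaves open a basic form of the question raised in \cite{gu}: how well can a kernel model be learned if every worker has a rigorous privacy guarantee?

We study this question under differential privacy \cite{dmns}. With a trusted curator, random features \cite{rr,cms} and dimension-free private regression \cite{arora} give excess risk $\widetilde O(n^{-1/2})$ for constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$. Without a curator, McGregor et al.\ \cite{mcg} proved an error of $\widetilde\Omega(\sqrt n)$ for the two-party inner product, and Kairouz et al.\ \cite{kov} found optimal protocols for parties holding one bit each. The closest statistical work treats private vertical linear regression \cite{acc} and covariance estimation \cite{cov}. Those problems concern second moments, each of which involves at most two workers. A kernel model contains interactions among all $q$ workers, and we show that these determine its rate.

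\medskip\noindent\textbf{Contributions.} All results concern the square loss, a fixed number $q\ge2$ of workers, $\varepsilon\le1$ and $\delta\le1/n$. Privacy is information-theoretic and holds against the coalition of all other workers. Write $N=n\varepsilon^{2(q-1)}\ge1$.
\begin{enumerate}
\item For products of shift-invariant kernels that vanish at infinity, the distribution-free minimax excess risk has order $N^{-q/(3q-1)}$. There is no logarithmic gap and no dependence on the dimension. The exponent is $2/5$ for two workers and $3/8$ for three, and it decreases to $1/3$.
\item For the worst shift-invariant kernel the order is $N^{-1/3}$, already for two workers.
\item For periodic Sobolev regression of smoothness $s>d/2$ with uniform inputs, the order is $N^{-2s/(2s+2d-d_*)}$. Here $d_*$ is the largest number of features held by one worker.
\item The lower bounds follow from one inequality for arbitrary interactive protocols (Lemma~\ref{lem:key}). Informally, only one worker at a time can benefit from aggregating over examples. The other $q-1$ pay for privacy example by example, and their costs multiply.
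\end{enumerate}

\section{Vertically Partitioned Private Kernel Learning Algorithm}
We state the problem, recall random features, and then describe the algorithm.

\subsection{Problem Statement}
The examples $(x_i,y_i)\in\R^d\times[-1,1]$, $i\le n$, are i.i.d.\ from an unknown distribution. The coordinates are split into groups $\cG_1,\dots,\cG_q$ of sizes $d_\ell\ge1$. The \emph{record} $z_{\ell,i}$ of worker $\ell$ is $(x_i)_{\cG_\ell}$, together with $y_i$ when $\ell=1$.

A \emph{protocol} has an arbitrary finite number of steps. Its transcript $\Pi$ begins with public random coins. At each step, the transcript so far determines a speaker. The speaker appends a measurable function of that transcript, its own records and its independent private seed. The output $\hat f$ is computed from $\Pi$ and from the records and seed of one designated worker.

\begin{definition}\label{def:dp}
A protocol is \emph{$(\varepsilon,\delta)$-private} if $\Pr(\Pi\in E)\le e^\varepsilon\Pr'(\Pi\in E)+\delta$ for every event $E$, whenever $\Pr$ and $\Pr'$ refer to inputs that differ in one record of one worker.
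\end{definition}

Private channels add nothing to this model. Every message has an endpoint other than worker $\ell$, so the coalition of the other workers sees all of $\Pi$. Privacy against such coalitions therefore implies Definition~\ref{def:dp}.

\begin{assumption}\label{ass}
We have $q\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/n$ and $N=n\varepsilon^{2(q-1)}\ge1$. The kernel $K$ is real, continuous, positive semidefinite and shift-invariant, with $K(x,x)=1$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. We call $K$ a \emph{product kernel} if $K(x,x')=\prod_\ell K_\ell(x_{\cG_\ell}-x'_{\cG_\ell})$ for kernels $K_\ell$ of the same kind. Examples are $e^{-\|x-x'\|_2^2/2\sigma^2}$ and $e^{-\|x-x'\|_1/\sigma}$. Let $\cH$ be the reproducing kernel Hilbert space of $K$, and let $\cR(f)=\E(f(x)-y)^2$. Our goal is to determine
\[
\mathcal E(K)=\inf_{(\varepsilon,\delta)\text{-private protocols}}\ \sup_{\text{distributions}}\Big[\E\,\cR(\hat f)-\inf_{\|f\|_\cH\le1}\cR(f)\Big].
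\]
Positive constants $c_q,C_q$ depend only on $q$, and this dependence may be exponential.

\subsection{Brief Review of Random Features}
Let $\mathbb P$ be the spectral distribution of $K$. If $\omega\sim\mathbb P$ and $b$ is uniform on $[0,2\pi)$, then $\sqrt2\cos(\omega^Tx+b)$ is a feature map for $K$ \cite{rr}. Hence every $f\in\cH$ can be written as $f(x)=\E[w_0(\omega,b)\sqrt2\cos(\omega^Tx+b)]$ with $\E w_0^2=\|f\|_\cH^2$.

We need features that are products of local factors. As in \cite{gu}, give each worker its own independent uniform offset $b_\ell$. In our algorithm these offsets are public. Let $Q$ be the law of $\xi=(\xi_1,\dots,\xi_q)$, where $\xi_\ell=(\omega_{\cG_\ell},b_\ell)$, and put
\[
\chi_\xi(x)=\prod_{\ell=1}^q\cos(\omega_{\cG_\ell}^Tx_{\cG_\ell}+b_\ell).
\]
Expand this product into $2^q$ exponentials, and condition on $\omega$ and on $b=\sum_\ell b_\ell \bmod 2\pi$. Only the two terms with all signs equal survive, which gives $2^{1-q}\cos(\omega^Tx+b)$. So $w=2^{q-1/2}w_0(\omega,b)$ satisfies
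\begin{equation}\label{eq:rep}
f(x)=\E_{\xi\sim Q}[w(\xi)\chi_\xi(x)],\qquad \E w^2\le4^q\|f\|_\cH^2 .
\end{equation}
For a product kernel, $Q$ is a product measure $Q_1\otimes\dots\otimes Q_q$.

\subsection{Private Doubly Stochastic Kernel Learning Algorithm}
\subsubsection{System Structure}
A \emph{feature} is a function $\chi_p(x)=\prod_\ell\chi_{p,\ell}(x_{\cG_\ell})$ with $|\chi_{p,\ell}|\le1$. A \emph{line with center $c$} is a list of $m$ features that share all factors except the $c$-th. A \emph{design} consists of $L$ lines, and so has $D=Lm$ features. Its models are
\[
f_\theta(x)=\langle\theta,\Phi(x)\rangle,\qquad \Phi(x)=D^{-1/2}(\chi_p(x))_{p\le D},\qquad\|\Phi(x)\|\le1.
\]
One noisy bit from each noncentral worker serves all $m$ features of a line. We therefore want long lines, while approximating $\cH$ as well as $D$ independent features would. We use two designs, both drawn with public coins.

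\begin{enumerate}
\item \textbf{Plain design (any kernel).} Draw $D$ independent nodes $\xi\sim Q$. Each $\chi_\xi$ is a line of length $m=1$ with center $1$.
\item \textbf{Corrected grid (product kernels).} For each $\ell$, draw a list $\Omega_\ell$ of $m$ independent points from $Q_\ell$. Split the grid $\Omega_1\times\dots\times\Omega_q$ into $m^{q-1}$ lines with center $1$. Then, for each $\ell$, repeat the following $m^{q-1}$ times independently.
\begin{itemize}
\item Draw a \emph{base}: take $\xi_{\ell'}$ uniformly from $\Omega_{\ell'}$ for $\ell'<\ell$, and afresh from $Q_{\ell'}$ for $\ell'>\ell$.
\item Add two lines with center $\ell$ and this base. On the \emph{positive} line, $\xi_\ell$ runs through $m$ fresh draws from $Q_\ell$. On the \emph{negative} line, it runs through $\Omega_\ell$.
\end{itemize}
This gives $L=(2q+1)m^{q-1}$ and $D=(2q+1)m^q$.
\end{enumerate}
The correction is a control variate in the manner of multilevel Monte Carlo \cite{giles}. For $q=2$ it is close to the debiasing protocol of Gopalan et al.\ \cite{gop}.

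\subsubsection{Algorithm}
Put $\kappa=\tanh(\varepsilon/2)\in[\varepsilon/3,\varepsilon/2]$ and $\tau=\kappa^{2(q-1)}$. Algorithm~\ref{alg:main} is a regularized gradient method with constant step size, and Algorithm~\ref{alg:grad} supplies its gradients. The residual is estimated by sampling one coefficient, as in \cite{css}. The noncentral workers use randomized response \cite{warner}, and the center uses the Laplace mechanism \cite{dmns}. This combination is standard for two-party inner products (see \cite{mcg}).

\begin{algorithm}[ht]
\caption{Private kernel regression}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw the largest design of the chosen type with $2LD^2\le n\tau$. If there is none, output $0$.
\STATE Set $n_0=\lceil LD/\tau\rceil$, $\gamma=1/6$, $\lambda=2/D$ and $\theta_1=0$.
\FOR{$t=1,\dots,D$}
\STATE Obtain $g_t$ by running Algorithm~\ref{alg:grad} at $\theta_t$ on $n_0$ unused examples.
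\STATE Set $\theta_{t+1}=(1-\gamma\lambda)\theta_t-\gamma g_t$.
\ENDFOR
\STATE Output $\hat f=D^{-1}\sum_{t=1}^Df_{\theta_{t+1}}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Private gradient at a public $\theta$ from $n_0$ examples}\label{alg:grad}
\begin{algorithmic}[1]
\STATE Set $Z=1+\|\theta\|_1/\sqrt D$.
\FOR{each example $(x,y)$, independently}
\STATE Publicly draw $p\in\{0,\dots,D\}$, with $\Pr(0)=1/Z$ and $\Pr(p)=|\theta_p|/(Z\sqrt D)$ for $p\ge1$.
\STATE If $p=0$, set $u_1=-y$ and $u_\ell=1$ for $\ell>1$. Otherwise set $u_\ell=\chi_{p,\ell}(x_{\cG_\ell})$ for all $\ell$, and multiply $u_1$ by $\operatorname{sign}\theta_p$. Worker $\ell$ keeps $u_\ell$.
\STATE Publicly draw a uniform line $\Lambda$. Let $c$ be its center and $\chi_{\Lambda,\ell}$, $\ell\ne c$, its shared factors.
\STATE Each worker $\ell\ne c$ posts an independent sign $\sigma_\ell$ with mean $\kappa u_\ell\chi_{\Lambda,\ell}(x_{\cG_\ell})$.
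\STATE For each $p'\in\Lambda$, worker $c$ adds $u_c\chi_{p',c}(x_{\cG_c})\prod_{\ell\ne c}\sigma_\ell$ to a private counter $S_{p'}$, initially $0$.
\ENDFOR
\STATE Each center adds independent Laplace noise of scale $2m/\varepsilon$ to each of its counters and posts them.
\STATE Return $g=\dfrac{LZ}{n_0\sqrt{\tau D}}\,(S_p)_{p\le D}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses $Dn_0\le2LD^2/\tau\le n$ examples, and its output is public.

\section{Theoretical Analysis}
We analyze convergence, security, optimality and complexity in turn. The longer proofs are in the appendices.

\subsection{Convergence Analysis}
An average over the grid alone can have variance of order $1/m$. The added lines reduce it to order $1/m^q$.

\begin{lemma}\label{lem:quad}
Every node $\xi^p$ of the corrected grid has law $Q$. Let $s_p=-1$ on negative lines and $s_p=1$ elsewhere. For every $h\in L^2(Q)$, the sum $m^{-q}\sum_ps_ph(\xi^p)$ has mean $\E_Qh$ and variance at most $2q\,m^{-q}\,\E_Qh^2$.
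\end{lemma}

\begin{theorem}\label{thm:upper}
For every distribution and every $f\in\cH$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\cR(\hat f)-\cR(f)\le C_q\,(1+\|f\|_\cH^2)\,N^{-\rho}.
\]
Here $\rho=q/(3q-1)$ for a product kernel with the corrected grid, and $\rho=1/3$ for any kernel in Assumption~\ref{ass} with the plain design.
\end{theorem}

\subsection{Security Analysis}
\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:main} is $(\varepsilon,0)$-private. For each $\ell$, the joint view of the other workers is $(\varepsilon,0)$-differentially private in the records of worker $\ell$, even if they choose their signs and counters arbitrarily.
\end{theorem}
\begin{proof}
Fix the public coins. Given the preceding transcript, a record of worker $\ell$ affects the law of only one of its messages. That message is either a sign or the counters of one line. A sign has mean in $[-\kappa,\kappa]$, so its likelihood ratio is at most $(1+\kappa)/(1-\kappa)=e^\varepsilon$. The counters move by at most $2m$ in $\ell_1$ norm, so their likelihood ratio is also at most $e^\varepsilon$. All other factors in the likelihood of the view are unchanged.
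\end{proof}

\subsection{Optimality Analysis}
The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $K$ is a product kernel and every $K_\ell$ vanishes at infinity, then
\[
c_q\,N^{-q/(3q-1)}\le\mathcal E(K)\le C_q\,N^{-q/(3q-1)}.
\]
\item[(b)] Every $K$ satisfies $\mathcal E(K)\le C_qN^{-1/3}$. With one feature per worker, the kernel $K(x,x')=\exp\big(-\frac12(\sum_\ell(x_\ell-x'_\ell))^2\big)$ satisfies $\mathcal E(K)\ge c_qN^{-1/3}$.
\end{enumerate}
\end{theorem}

The proof controls the Fisher information that a protocol can collect about an interaction among all the workers. The central inequality assumes no privacy. It is stated in terms of numbers $\beta_{\ell,i}$, which measure how much the transcript reveals about one record.

\begin{lemma}\label{lem:key}
Suppose that all records $z_{\ell,i}$ are mutually independent. Let $a_{\ell,i}\in\R^{k_\ell}$ be a function of $z_{\ell,i}$ with mean zero and $\|a_{\ell,i}\|^2=k_\ell$. For any protocol, let $O$ consist of $\Pi$ and the records and seed of one designated worker. Put
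\[
\beta_{\ell,i}=\E\Big[\big\|\E[a_{\ell,i}\mid\Pi,(z_{\ell,i'})_{i'\ne i}]\big\|^2\,\Big|\,\Pi\Big].
\]
Then
\[
\E\Big\|\E\Big[\sum_{i=1}^na_{1,i}\otimes\dots\otimes a_{q,i}\,\Big|\,O\Big]\Big\|^2
\le7\cdot2^{q-1}\sum_{\ell=1}^qk_\ell\sum_{i=1}^n\E\prod_{\ell'\ne\ell}\beta_{\ell',i}.
\]
\end{lemma}

If the coordinates of each $a_{\ell,i}$ are orthonormal, pure privacy gives $\beta_{\ell,i}=O(\varepsilon^2)$. The right side is then $O_q(N\max_\ell k_\ell)$. If all records were published, the left side would be $n\prod_\ell k_\ell$.

Conditional independence given the transcript, and the unpredictability of one record given the others, are the starting points of \cite{mcg}. Fisher information bounds are known for local privacy \cite{bco}. Communication bounds for correlation estimation follow from strong data processing inequalities \cite{hlps,rya}. Separately concave potentials appear in martingale theory \cite{burk} and in interactive coding \cite{ma}. Our new ingredient is the matrix potential \eqref{eq:pot}, which produces the product of $q-1$ leakages for each example.

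The same tools give a sharp rate in a classical smoothness model. Let $e_0=1$, and let $e_j(t)=\sqrt2\cos2\pi jt$ and $e_{-j}(t)=\sqrt2\sin2\pi jt$ for $j\ge1$. For $\nu\in\mathbb Z^d$ put $e_\nu(x)=\prod_je_{\nu_j}(x_j)$. For $s>d/2$, the periodic Sobolev kernel is
\[
K(x,x')=Z_s^{-1}\sum_\nu(1+\|\nu\|_\infty)^{-2s}e_\nu(x)e_\nu(x'),\qquad Z_s=\sum_\nu(1+\|\nu\|_\infty)^{-2s}.
\]

\begin{theorem}\label{thm:sob}
For this kernel, restrict the supremum in $\mathcal E(K)$ to distributions with $x$ uniform on $[0,1]^d$ and $\E[y\mid x]$ in the unit ball of $\cH$. Then the minimax excess risk has order
\[
N^{-2s/(2s+2d-d_*)},\qquad d_*=\max_\ell d_\ell,
\]
with constants that depend only on $s$ and $d$.
\end{theorem}

Formally, $d_*=d$ gives the nonprivate exponent. The value $d_*=0$ gives the doubling of dimension familiar from local privacy \cite{djw}.

\begin{remark}[Smaller coalitions]
With private channels and an honest majority, secure computation \cite{bgw} can replace a trusted curator, and our lower bounds do not apply. They also do not apply to computational privacy. If coalitions of $\lceil q/2\rceil$ workers must be tolerated, a lower bound of order $(n\varepsilon^2)^{-2/5}$ remains for the kernels in Theorem~\ref{thm:main}(a). To see this, split the workers into two such coalitions. Give nonconstant features only to worker $1$ and to one worker on the other side. Then apply the case $q=2$ to the messages that cross the split.
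\end{remark}

\subsection{Complexity Analysis}
Algorithm~\ref{alg:main} posts $q-1$ bits per example, and $D^2\le n$ real numbers in total. If a frequency can be sampled in time $O(d)$, it uses $O(dmn)$ arithmetic operations and cosine evaluations. Here $m=1$ for the plain design and $m\le n^{1/(3q-1)}$ for the corrected grid. For comparison, $n$ iterations of FDSKL send $O(qn^2)$ numbers and take $O(dqn^2)$ operations, under different accuracy and privacy guarantees.

\section{Conclusion}
For a fixed number of workers and the square loss, we found the minimax rate of kernel regression when each worker is differentially private against all the others. For the Gaussian kernel the exponent is $q/(3q-1)$. A doubly stochastic method attains it, and no amount of interaction improves it. Other losses, the sharp dependence of the constants on $q$, and the exact rate for intermediate coalition sizes remain open.

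\section*{Appendix A: Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
The coordinates of any one node are independent with laws $Q_\ell$, so the node has law $Q$. Let $\hat Q_\ell$ be the empirical measure of $\Omega_\ell$. Let $I_\ell$ be the integral of $h$ against $\hat Q_1\otimes\dots\otimes\hat Q_\ell\otimes Q_{\ell+1}\otimes\dots\otimes Q_q$. Thus $I_0=\E_Qh$, and $I_q$ is the grid average.

For the $j$-th added pair of lines with center $\ell$, let $\Delta_{\ell,j}$ be the average of $h$ on the positive line minus its average on the negative line. The sum in the lemma is
\[
\hat I=I_q+m^{-(q-1)}\sum_{\ell,j}\Delta_{\ell,j}.
\]
Given the grid, the $\Delta_{\ell,j}$ are independent with means $I_{\ell-1}-I_\ell$. Hence $\E[\hat I\mid\text{grid}]=I_0$, and
\[
\operatorname{Var}\hat I\le m^{-2(q-1)}\sum_{\ell,j}\E\Delta_{\ell,j}^2 .
\]
The base of a pair with center $\ell$ is independent of $\Omega_\ell$. Given only the base, $\Delta_{\ell,j}$ is therefore the difference of two independent averages of $m$ i.i.d.\ values with the same law. So $\E\Delta_{\ell,j}^2\le2\E_Qh^2/m$. There are $qm^{q-1}$ pairs, and the lemma follows.
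\end{proof}

\begin{lemma}\label{lem:grad}
For any fixed design and $\theta$, Algorithm~\ref{alg:grad} satisfies $\E g=\E[(f_\theta(x)-y)\Phi(x)]$ and
\[
\E\|g-\E g\|^2\le Z^2\Big(\frac{L}{n_0\tau}+\frac{8D^2}{n_0^2\tau\varepsilon^2}\Big).
\]
\end{lemma}
\begin{proof}
Averaged over the signs, an example adds $\sqrt\tau\,\chi_{p'}(x)\prod_\ell u_\ell$ to each counter on its line. Averaged over $p$, the product $\prod_\ell u_\ell$ equals $(f_\theta(x)-y)/Z$. A given line is chosen with probability $1/L$. This gives the mean.

The examples contribute independent vectors of squared norm at most $m$. The Laplace noise has total variance $8Dm^2/\varepsilon^2$. Multiply $n_0m+8Dm^2/\varepsilon^2$ by $L^2Z^2/(n_0^2\tau D)$ and use $D=Lm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $n\tau\ge9^{1-q}N$. If no design is admissible, then $N\le C_q$, and $\cR(0)\le1$ proves the claim. Otherwise $LD^2$ equals $D^3$ for the plain design and $(2q+1)^3m^{3q-1}$ for the corrected grid. Maximality gives $D\ge c_qN^\rho$. It remains to bound the excess risk by $C_q(1+\|f\|_\cH^2)/D$.

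\emph{Approximation.} Take $w$ from \eqref{eq:rep}. Put $v_p=w(\xi^p)/\sqrt D$ for the plain design, and $v_p=\sqrt D\,m^{-q}s_pw(\xi^p)$ for the corrected grid. By independence or by Lemma~\ref{lem:quad}, $f_v(x)$ has mean $f(x)$ and variance at most $C_q\|f\|_\cH^2/D$ for every $x$. Therefore
\begin{equation}\label{eq:approx}
\E\,\cR(f_v)\le\cR(f)+C_q\|f\|_\cH^2/D,\qquad\E\|v\|^2\le(2q+1)^24^q\|f\|_\cH^2 .
\end{equation}

\emph{Optimization.} Condition on the design. The function $F(\theta)=\frac12\cR(f_\theta)+\|\theta\|^2/D$ is convex and $3$-smooth. By Lemma~\ref{lem:grad},
\[
\theta_{t+1}=\theta_t-\tfrac16(\nabla F(\theta_t)+\zeta_t),
\]
where $\zeta_t$ has conditional mean zero. We have $n_0\tau\ge LD$, $\tau\le\varepsilon^2/4$, $L^2\ge D$ and $Z\le1+\|\theta_t\|$. So the conditional second moment of $\zeta_t$ is at most
\[
Z^2\Big(\frac1D+\frac2{L^2}\Big)\le\frac{6(1+\|\theta_t\|^2)}D .
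\]
Write $\Delta=\theta_{t+1}-\theta_t$. Smoothness, convexity and the update rule give
\begin{align*}
F(\theta_{t+1})-F(v)&\le\langle\nabla F(\theta_t),\theta_{t+1}-v\rangle+\tfrac32\|\Delta\|^2\\
&=3\|\theta_t-v\|^2-3\|\theta_{t+1}-v\|^2-\tfrac32\|\Delta\|^2-\langle\zeta_t,\Delta\rangle-\langle\zeta_t,\theta_t-v\rangle\\
&\le3\|\theta_t-v\|^2-3\|\theta_{t+1}-v\|^2+\tfrac16\|\zeta_t\|^2-\langle\zeta_t,\theta_t-v\rangle .
\end{align*}
Take expectations and sum over $t\le D$. Since $\theta_1=0$, the terms $\E\|\theta_t\|^2/D$ from the noise are absorbed by the terms $\E\|\theta_{t+1}\|^2/D$ in $F(\theta_{t+1})$. Convexity of $\cR$ then gives
\[
\E\,\cR(\hat f)\le\cR(f_v)+(2+8\|v\|^2)/D .
\]
Average over the design and apply \eqref{eq:approx}.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:key}}
Let $W_\ell$ consist of the records and seed of worker $\ell$, and let $\Pi_t$ be the transcript after $t$ steps. By induction, $W_1,\dots,W_q$ are independent given $\Pi_t$. Indeed, a message from worker $\ell$ is a function of $(W_\ell,\Pi_t)$. Conditioning on it preserves independence and changes only the conditional law of $W_\ell$.

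For symmetric $n\times n$ matrices define
\[
[A_1,\dots,A_q]=\sum_{i,i'}\prod_{\ell}A_\ell(i,i').
\]
By the Schur product theorem, this form is nonnegative on positive semidefinite arguments. It is therefore monotone in each argument when the others are positive semidefinite.

Let $M_\ell^t(i,i')=\E[\langle a_{\ell,i},a_{\ell,i'}\rangle\mid\Pi_t]$. This is a bounded martingale of positive semidefinite matrices with diagonal $k_\ell$. It starts at $k_\ell I$ and changes only when worker $\ell$ speaks. For $M\succeq0$ put
\[
\Gamma_\ell(M)=4k_\ell^2(M+k_\ell I)^{-1},\qquad
\Psi_\ell(M)=M-3k_\ell I+\Gamma_\ell(M)=(M-k_\ell I)^2(M+k_\ell I)^{-1}.
\]
These matrices satisfy
\begin{equation}\label{eq:order}
\Psi_\ell(M)\succeq0,\qquad0\preceq\Gamma_\ell(M)\preceq4k_\ell I,\qquad M\preceq\Psi_\ell(M)+3k_\ell I .
\end{equation}
The map $\Psi_\ell$ is convex in the semidefinite order, because matrix inversion is. We write $M_\ell,\Psi_\ell,\Gamma_\ell$ for the values at the end of the protocol, and we set
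\[
Y=2^{q-1}\sum_\ell k_\ell\sum_i\prod_{\ell'\ne\ell}\beta_{\ell',i}.
\]

\medskip\noindent\emph{Step 1: $\Psi_\ell(i,i)\le2\beta_{\ell,i}$.}
Drop the index $\ell$, and let $\bar a_i=\E[a_i\mid\Pi,(z_{i'})_{i'\ne i}]$. Conditional expectation minimizes squared error. So for every $c\in\R^n$ with $c_i=1$,
\[
c^TMc=\E\Big[\big\|a_i+\textstyle\sum_{i'\ne i}c_{i'}a_{i'}\big\|^2\,\Big|\,\Pi\Big]\ge\E\big[\|a_i-\bar a_i\|^2\mid\Pi\big]=k-\beta_i .
\]
Thus $c^T(M+kI)c\ge2k-\beta_i$. For $A\succ0$ we have $1/A^{-1}(i,i)=\min_{c_i=1}c^TAc$. Since $\beta_i\le k$, it follows that
\[
\Psi(i,i)\le-2k+\frac{4k^2}{2k-\beta_i}=\frac{2k\beta_i}{2k-\beta_i}\le2\beta_i .
\]

\medskip\noindent\emph{Step 2: $\E[\Psi_1,\dots,\Psi_q]\le4\,\E Y$.}
For positive semidefinite $X_1,\dots,X_q$, define the potential
\begin{equation}\label{eq:pot}
V(X_1,\dots,X_q)=[\Psi_1(X_1),\dots,\Psi_q(X_q)]-\sum_{\ell=1}^q[\Psi_1(X_1),\dots,\Gamma_\ell(X_\ell),\dots,\Psi_q(X_q)].
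\end{equation}
In the $\ell$-th summand, only the $\ell$-th argument is replaced.

We claim that $V$ is concave in each argument separately. Consider $X_1$. The leading term minus the summand $\ell=1$ equals $[X_1-3k_1I,\Psi_2(X_2),\dots,\Psi_q(X_q)]$, which is affine in $X_1$. Every other summand has the form $\operatorname{tr}(\Psi_1(X_1)C)$, where $C\succeq0$ does not depend on $X_1$. Such a summand is convex, and it is subtracted. The other arguments are treated in the same way.

At each step only one $M_\ell^t$ moves, its index is determined by the past, and its increment has conditional mean zero. By Jensen's inequality, $V(M_1^t,\dots,M_q^t)$ is a supermartingale. Its initial value is zero, because $\Psi_\ell(k_\ell I)=0$ and, as $q\ge2$, every term of \eqref{eq:pot} contains some $\Psi_\ell$. Using \eqref{eq:order} and Step 1, we get
\[
\E[\Psi_1,\dots,\Psi_q]\le\sum_\ell\E[\Psi_1,\dots,\Gamma_\ell,\dots,\Psi_q]
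\le\sum_\ell4k_\ell\,\E\sum_i\prod_{\ell'\ne\ell}\Psi_{\ell'}(i,i)\le4\,\E Y .
\]

\medskip\noindent\emph{Step 3: comparison with the conditional means.}
Let $o$ be the designated worker. Put $\mu_{o,i}=a_{o,i}$, and $\mu_{\ell,i}=\E[a_{\ell,i}\mid\Pi]$ for $\ell\ne o$. By conditional independence,
\[
\E\Big[\sum_i\bigotimes_\ell a_{\ell,i}\,\Big|\,O\Big]=\sum_i\bigotimes_\ell\mu_{\ell,i}.
\]
Given $\Pi$, the expected squared norm of this tensor is $[G_1,\dots,G_q]$. Here $G_o=M_o$, and $G_\ell(i,i')=\langle\mu_{\ell,i},\mu_{\ell,i'}\rangle$ for $\ell\ne o$.

Jensen's inequality and \eqref{eq:order} give $0\preceq G_\ell\preceq M_\ell\preceq\Psi_\ell+3k_\ell I$ for every $\ell$. Jensen's inequality also gives $G_\ell(i,i)\le\beta_{\ell,i}$ for $\ell\ne o$. Replace the $G_\ell$ by $\Psi_\ell$ one at a time, beginning with $\ell=o$. When $G_\ell$ is replaced, every other argument $\ell'$ has $i$-th diagonal entry at most $2\beta_{\ell',i}$. The term $3k_\ell I$ therefore costs at most $3k_\ell\sum_i\prod_{\ell'\ne\ell}(2\beta_{\ell',i})$. Hence
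\[
[G_1,\dots,G_q]\le[\Psi_1,\dots,\Psi_q]+3Y .
\]
By Step 2, the expectation is at most $7\,\E Y$. \qed

\section*{Appendix C: Proofs of Theorems \ref{thm:main} and \ref{thm:sob}}
We first show that privacy bounds the leakages in Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:leak}
Suppose that the records are mutually independent and the protocol is $(\varepsilon,\delta)$-private. Let $a=a(z_{\ell,i})\in\R^k$ have orthonormal, mean-zero coordinates and satisfy $\|a\|^2=k$. Define $\beta$ from $a$ as in Lemma~\ref{lem:key}. Then $\beta\le6\varepsilon^2+\eta$ for some $\eta=\eta(\Pi)\ge0$ with $\E\eta\le4k\delta$.
\end{lemma}
\begin{proof}
Condition on the other records of worker $\ell$, and write $z=z_{\ell,i}$. Let $P$ be the joint law of $(z,\Pi)$, and let $P'$ be the product of its marginals. Averaging Definition~\ref{def:dp} gives $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every $E$.

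Take the density of the absolutely continuous part of $P$ with respect to $P'$, and clip it to $[e^{-\varepsilon},e^\varepsilon]$. Call the result $\varrho$. The signed measure $P-\varrho P'$ has positive part $(P-e^\varepsilon P')_+$ and negative part $(e^{-\varepsilon}P'-P)_+$. Each has mass at most $\delta$. Let $u$ be the density of the $\Pi$-marginal of $|P-\varrho P'|$ with respect to the law of $\Pi$. Then $\E u\le2\delta$.

Since $\E a=0$, Bessel's inequality gives
\[
\|\E[a\mid\Pi]\|\le\big\|\E_z[a(z)(\varrho(z,\Pi)-1)]\big\|+\sqrt k\,u\le e^\varepsilon-1+\sqrt k\,u ,
\]
where $\E_z$ uses the marginal law of $z$. The left side is also at most $\sqrt k$, so we may replace $u$ by $\min(u,1)$. Its square is then at most $2(e^\varepsilon-1)^2+2ku\le6\varepsilon^2+2ku$. Now remove the conditioning on the other records, and take $\eta=2k\,\E[u\mid\Pi]$.
\end{proof}

All three lower bounds are instances of the next lemma.

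\begin{lemma}\label{lem:lower}
Let $x$ have a fixed distribution with independent blocks $x_{\cG_\ell}$. For $j\le r$, let $a_\ell^j(x_{\cG_\ell})\in\R^{k_\ell}$ have squared norm $k_\ell$. Suppose that, for each $\ell$, the $rk_\ell$ coordinates of these vectors are orthonormal with mean zero. Put $T(x)=(\bigotimes_\ell a_\ell^j)_{j\le r}$ and $\phi(x)=UT(x)\in\R^D$, where $U$ has orthonormal rows.

Suppose that, for every $\theta$, the function $\langle\theta,\phi\rangle$ agrees almost surely with an element of $\cH$ of squared norm at most $A\|\theta\|^2$. Then every $(\varepsilon,\delta)$-private protocol has expected excess risk at least
\[
\Big(4\pi^2A+C_q\,\frac{N\max_\ell k_\ell+r\prod_\ell k_\ell}{D^2}\Big)^{-1}
\]
on some distribution that has this law of $x$ and a regression function in the unit ball of $\cH$.
\end{lemma}
\begin{proof}
Let $h=1/(2\sqrt{AD})$ and $\theta\in[-h,h]^D$. Then $\langle\theta,\phi\rangle$ is represented by a function of norm at most $1/2$, so $|\langle\theta,\phi\rangle|\le1/2$. Under $P_0$, let $y$ be a uniform sign independent of $x$. Let $P_\theta$ have density $1+y\langle\theta,\phi(x)\rangle$ with respect to $P_0$. Its regression function is $\langle\theta,\phi\rangle$.

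The coordinates of $\phi$ are orthonormal. Hence the excess risk is at least $\|\hat\theta-\theta\|^2$, where $\hat\theta$ is the projection of $\E_x[\hat f(x)\phi(x)]$ onto the cube. This estimator is a function of the observation $O$ of Lemma~\ref{lem:key}.

\emph{Reduction to independent records.} The score of $O$ is
\[
S_\theta=\E_\theta\Big[\sum_i\frac{y_i\phi(x_i)}{1+y_i\langle\theta,\phi(x_i)\rangle}\,\Big|\,O\Big].
\]
We have $P_\theta=\frac12P_0+\frac12P_{2\theta}$, and $P_{2\theta}$ is a probability measure. Generate the examples from this mixture, and let $\mathcal I$ be the set of indices drawn from $P_0$. Given the data and $O$, an index $i$ lies in $\mathcal I$ with probability $\frac12(1+y_i\langle\theta,\phi(x_i)\rangle)^{-1}$. Therefore
\[
S_\theta=2U\,\E_\theta\Big[\sum_{i\in\mathcal I}y_iT(x_i)\,\Big|\,O\Big].
\]
Conditioning also on $\mathcal I$ and on the examples outside $\mathcal I$ can only increase the second moment. After this conditioning, the records indexed by $\mathcal I$ are mutually independent, and the protocol is still private in them.

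\emph{Information bound.} Absorb $y$ into the vectors $a_1^j$, which preserves their assumed properties. Apply Lemma~\ref{lem:key} for each $j$, and call the leakages $\beta_{\ell,i}^j$. They satisfy $\beta_{\ell,i}^j\le k_\ell$. Lemma~\ref{lem:leak}, applied to $(a_\ell^j)_{j\le r}$, gives
\[
\sum_j\beta_{\ell,i}^j\le6\varepsilon^2+\eta_{\ell,i},\qquad\E\eta_{\ell,i}\le4rk_\ell\delta .
\]
Fix $\ell$ and $i$. If $\sum_j\beta_{\ell',i}^j\le12\varepsilon^2$ for all $\ell'\ne\ell$, then $\sum_j\prod_{\ell'\ne\ell}\beta_{\ell',i}^j\le(12\varepsilon^2)^{q-1}$. Otherwise some $\ell''\ne\ell$ has $\sum_j\beta_{\ell'',i}^j\le2\eta_{\ell'',i}$, and we bound each remaining factor by $k_{\ell'}$. Together the two cases give
\[
k_\ell\,\E\sum_j\prod_{\ell'\ne\ell}\beta_{\ell',i}^j\le k_\ell(12\varepsilon^2)^{q-1}+8(q-1)\,\delta\,r\prod_{\ell'}k_{\ell'} .
\]
Sum over $\ell$ and over at most $n$ indices $i$, and use $n\delta\le1$. For every $\theta$ in the cube,
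\begin{equation}\label{eq:fisher}
\E_\theta\|S_\theta\|^2\le C_q\Big(N\max_\ell k_\ell+r\prod_\ell k_\ell\Big).
\end{equation}

\emph{The van Trees argument} \cite{gl}. Draw $\theta$ from the density $\varpi(\theta)=\prod_ph^{-1}\cos^2(\pi\theta_p/2h)$ on the cube. It vanishes on the boundary, and $\E\|\nabla\log\varpi\|^2=D\pi^2/h^2=4\pi^2AD^2$. The map $\theta\mapsto\E_\theta\hat\theta$ is polynomial, its divergence is $\E_\theta\langle\hat\theta,S_\theta\rangle$, and $\E_\theta S_\theta=0$. Integration by parts gives
\[
D=\E\langle\hat\theta-\theta,\ S_\theta+\nabla\log\varpi(\theta)\rangle .
\]
By Cauchy--Schwarz, $D^2\le\E\|\hat\theta-\theta\|^2\,(\E\|S_\theta\|^2+4\pi^2AD^2)$. Inequality \eqref{eq:fisher} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:priv}.

(a) Let $k=\lceil N^{1/(3q-1)}\rceil$. Since $K_\ell$ vanishes at infinity, there are $2k$ points in $\R^{d_\ell}$ whose Gram matrix is at least $I/2$. Let $x_{\cG_\ell}$ be uniform on these points, independently over $\ell$. Let $a_\ell$ map them bijectively to the $2k$ signed coordinate vectors of length $\sqrt k$ in $\R^k$. Take $r=1$, $U=I$ and $D=k^q$.

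The Gram matrix of $K$ on the product set is a Kronecker product, so it is at least $2^{-q}I$. The squared values of $\langle\theta,\phi\rangle$ on this set sum to $(2k)^q\|\theta\|^2$. Its minimum-norm interpolant therefore has squared norm at most $4^qD\|\theta\|^2$, and we may take $A=4^qD$. Since $Nk\le k^{3q}=D^3$, Lemma~\ref{lem:lower} gives
\[
\mathcal E(K)\ge c_q/D\ge c_q2^{-q}N^{-q/(3q-1)}.
\]

(b) Let $r=D=\lceil N^{1/3}\rceil$ and $H=2D+1$. Let $x_\ell=3t_\ell$, where the $t_\ell$ are independent and uniform on $\{0,\dots,H-1\}$. Take $k_\ell=2$, and for $1\le j\le D$ put
\[
a_\ell^j=\sqrt2\Big(\cos\frac{2\pi jt_\ell}H,\ \sin\frac{2\pi jt_\ell}H\Big),\qquad
\phi_j=\sqrt2\cos\frac{2\pi j\sum_\ell t_\ell}H .
\]
The $\phi_j$ are orthonormal and lie in the span of the coordinates of $T$. So $\phi=UT$ for some $U$ with orthonormal rows.

The function $\langle\theta,\phi\rangle$ is an $H$-periodic function of $t=\sum_\ell t_\ell$. Its squared values over $0\le t<qH$ sum to $qH\|\theta\|^2$. By diagonal dominance, the univariate Gaussian Gram matrix on the points $3t$ is at least $I/2$. Interpolate in the univariate Gaussian space and compose with $x\mapsto\sum_\ell x_\ell$, which does not increase the norm. This shows that $A=2qH\le6qD$ is admissible. Since $N\le D^3$, Lemma~\ref{lem:lower} gives $\mathcal E(K)\ge c_q/D$.
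\end{proof}

For the Gaussian kernel of bandwidth $\sigma$, the lower bound in (a) also holds for inputs with $\|x_{\cG_\ell}\|\le\sigma$, provided that every $d_\ell\ge2k$. Indeed, $2k$ coordinate vectors of length $\sigma$ have Gram matrix at least $(1-e^{-1})I$.

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
Let $J=\lceil N^{1/(2s+2d-d_*)}\rceil$. Implied constants depend on $s$ and $d$; note that $q\le d$.

For the lower bound, let $a_\ell$ list the functions $e_\nu(x_{\cG_\ell})$ for which $1\le|\nu_j|\le J$ for all $j\in\cG_\ell$. Then $\|a_\ell\|^2=k_\ell=(2J)^{d_\ell}$. Apply Lemma~\ref{lem:lower} with $r=1$, $U=I$, $D=(2J)^d$ and $A=Z_s(1+J)^{2s}$. Since $NJ^{d_*-2d}\le J^{2s}$, the risk is $\Omega(J^{-2s})$.

For the upper bound, use the features $\chi_\nu=2^{-d/2}e_\nu$ with $\|\nu\|_\infty\le J$. Arrange them in lines centered at a worker with $d_*$ features. Then $D=(2J+1)^d$ and $L=(2J+1)^{d-d_*}$. Run Algorithm~\ref{alg:grad} once, with $\theta=0$ and $n_0=n$. This is private by the proof of Theorem~\ref{thm:priv}.

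By Lemma~\ref{lem:grad}, the vector $-2^{d/2}\sqrt D\,g$ is an unbiased estimate of the corresponding coefficients of $\E[y\mid x]$. Output the series with these estimated coefficients. Its squared bias is at most $J^{-2s}$. Since $n\varepsilon^2\ge N$, its variance is
\[
O\Big(\frac{DL}N+\frac{D^3}{N^2}\Big)=O\big(J^{-2s}+J^{-2s}J^{2d_*-d-2s}\big)=O(J^{-2s}),
\]
where the last step uses $d_*\le d<2s$.
\end{proof}

\end{document}
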